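\documentclass[twoside]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1.-}\quad}
\newcommand{\step}[1]{\par\medskip\noindent #1.-\ }

\begin{document}

\title{\textbf{Observation and time reversal control of waves\\
from measurable sets in Lipschitz domains}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Dirichlet waves in a bounded connected Lipschitz domain
$\Omega\subset\R^n$, observed or controlled on a set $\omega$ of positive
measure. Let $L$ be the largest inner distance from a point of $\Omega$ to
the density points of $\omega$. For every $T>2L$ we prove a logarithmic
observation estimate. We deduce that Phung's time reversal control converges
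at a logarithmic rate for data smoother than finite energy, without his a
priori bound on the iterates. The exponent of the estimate is positive for
every Lipschitz domain. For convex domains, $C^1$ domains and Lipschitz
polyhedra it equals $1$, which cannot be improved in general. If
$\omega\subsetneq\Omega$ are both convex open sets of class $C^2$, the
observation estimate with exponent $1$ also holds at the critical time $T=2L$.
\end{abstract}

\section{The wave equation and observation}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded connected Lipschitz open set,
and let $u$ solve
\begin{equation}\label{wave}
\left\{\begin{array}{rl}
\partial_t^2u-\Delta u=0&\text{in }\Omega\times\R,\\
u=0&\text{on }\partial\Omega\times\R,\\
(u,\partial_tu)(\cdot,0)=(u_0,u_1).&
\end{array}\right.
\end{equation}
Let $(e_j)$ be an orthonormal basis of Dirichlet eigenfunctions,
$-\Delta e_j=\tau_j^2e_j$, with $0<\tau_1\le\tau_2\le\cdots$. The space
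$\HH^s$ is defined by the norm
\[
\|(u_0,u_1)\|_s^2=\sum_j\tau_j^{2s}
\left(|(u_0,e_j)|^2+\tau_j^{-2}|(u_1,e_j)|^2\right).
\]
Thus $\HH^0=L^2\times H^{-1}$ and $\HH^1=H^1_0\times L^2$. If $\Omega$ is
convex or $C^2$, then $\HH^2=(H^2\cap H^1_0)\times H^1_0$. These norms are
conserved by (\ref{wave}), and we abbreviate them to $\|u\|_s$. The
projection onto the modes $\tau_j\le\lambda$ is denoted by $E_\lambda$.

Let $\omega\subset\Omega$ be measurable, with $|\omega|>0$. Without the
geometric control condition of \cite{BLR}, the cost of observing a wave on
$\omega$ may grow with its frequency $\Lambda=\|u\|_2/\|u\|_1$. We are
concerned with the inequality
\begin{equation}\label{obs}
\|(u_0,u_1)\|^2_{H^1_0\times L^2}\le e^{C\Lambda^{1/\beta}}
\int_0^T\!\!\int_\omega|\partial_tu|^2\,dx\,dt
\qquad\text{for all non-zero }(u_0,u_1)\in\HH^2 .
\end{equation}
Let $\omega^*$ be the set of points of $\Omega$ at which $\omega$ has
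Lebesgue density one. Let $d_\Omega(x,y)$ be the infimum of the lengths of
the paths from $x$ to $y$ in $\Omega$, and put
\[
L=\sup_{x\in\Omega}\ \inf_{y\in\omega^*}d_\Omega(x,y)<\infty .
\]
For open $\omega$, one may replace $\omega^*$ by $\omega$. Inequality
(\ref{obs}) is false if $T<2L$, and it is false in general if $\beta>1$
(see Section 2.3).

For open $\omega$ and large $T$, estimates of this type go back to Robbiano
\cite{Ro}. Phung \cite[Theorem 1.1]{Ph} obtained every $\beta<1$ in convex
or $C^2$ domains. The exponent $\beta=1$ for all $T>2L$ is due to Lebeau
\cite{Le} in the analytic setting, and to Laurent and L\'eautaud \cite{LL}
for open subsets of smooth compact manifolds with boundary. The latter work
quantifies Tataru's uniqueness theorem \cite{Ta}; see also \cite{BKL}. For
measurable $\omega$, Burq and Moyano \cite{BM} proved logarithmic decay of
damped waves as $t\to\infty$, on manifolds of class $W^{2,\infty}$. Apraiz,
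Escauriaza, Wang and Zhang \cite{AEWZ} treated measurable sets and locally
star-shaped Lipschitz domains for the heat equation.

Our first result needs neither an open observation set nor a smooth
boundary. The best exponent is obtained under the following condition.

\begin{description}
\item[(H)] There is $a\in(0,1/2]$ such that, for every $p\in\partial\Omega$,
one can find arbitrarily small $r>0$ and points $x$ for which
$B(x,ar)\subset\Omega$, $|x-p|<(1-a)r$, and $B(x,r)\cap\Omega$ is
star-shaped with respect to $x$.
\end{description}

Convex domains, $C^1$ domains and Lipschitz polyhedra satisfy (H). Indeed,
by \cite[Remark 4 and proof of Theorem 8]{AEWZ} one can take
$x=p+\frac r2e$ for all small $r$, where $e$ is the vertical direction of a
Lipschitz chart at $p$.

\head{Theorem 1.1}{\itshape There is $\beta\in(0,1]$, depending only on
$\Omega$ and equal to $1$ under \textup{(H)}, with the following property.
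For every measurable $\omega\subset\Omega$ of positive measure and every
$T>2L$, there is $C>0$ such that
\begin{equation}\label{low}
\|E_\lambda u\|_0\le e^{C\lambda^{1/\beta}}\|u\|_{L^2(\omega\times(0,T))}
+e^{-\lambda}\|u\|_0
\end{equation}
for all $\lambda\ge1$ and all solutions of \textup{(\ref{wave})} with data
in $\HH^0$. In particular, \textup{(\ref{obs})} holds.}

\bigskip

To pass from (\ref{low}) to (\ref{obs}), apply (\ref{low}) to $\partial_tu$
with $\lambda=2+4\Lambda$, and use
$\|u-E_\lambda u\|_1\le\lambda^{-1}\|u\|_2$ and $\Lambda\ge\tau_1$.

The critical time $T=2L$ is not covered by \cite{Le,LL}. For the related
local problem, with a potential, Filippas and Oksanen \cite{FO} obtained a
doubly logarithmic estimate on the maximal domain of uniqueness. In a smooth
convex geometry, the exponent $1$ survives at the critical time.

\head{Theorem 1.2}{\itshape Let $\omega\subsetneq\Omega$ be non-empty
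bounded convex open sets of class $C^2$, and let $T=2L$. There is $C>0$ such
that every non-zero solution of \textup{(\ref{wave})} with data in $\HH^1$
satisfies
\[
\|u\|_0\le e^{C\|u\|_1/\|u\|_0}\,\|u\|_{L^2(\omega\times(0,T))}.
\]
In particular, \textup{(\ref{obs})} holds with $\beta=1$ and $T=2L$.}

\bigskip

Both theorems are proved in the Appendix.

\section{The damped wave equation and control}

The control will be built from solutions of
\begin{equation}\label{damp}
\left\{\begin{array}{rl}
\partial_t^2w-\Delta w+1_\omega\partial_tw=0&\text{in }\Omega\times(0,T),\\
w=0&\text{on }\partial\Omega\times(0,T).
\end{array}\right.
\end{equation}
This problem defines a contraction semigroup $U(t)$ on $\HH^1$. If $w$ has
data $z$, then
\begin{equation}\label{energy}
\|z\|_1^2-\|U(T)z\|_1^2=2\int_0^T\!\!\int_\omega|\partial_tw|^2\,dx\,dt .
\end{equation}

\subsection{The approximate controllability}

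Fix an initial state $(v_0,v_1)$ and a target $(v_{0d},v_{1d})$ in $\HH^1$.
For $f\in L^2(\omega\times(0,T))$, with norm $\|f\|$, let $v$ solve
\[
\partial_t^2v-\Delta v=1_\omega f,\qquad v|_{\partial\Omega}=0,\qquad
(v,\partial_tv)(\cdot,0)=(v_0,v_1).
\]
We measure the error, and the error together with the cost, by
\[
\mathcal R(f)=\|(v,\partial_tv)(\cdot,T)-(v_{0d},v_{1d})\|_1,\qquad
\mathcal J_N(f)=\mathcal R(f)^2+\frac{\|f\|^2}{N+1}.
\]
Let $u$ solve (\ref{wave}) with data $(v_0,v_1)$, and put
\[
y=(v_{0d},v_{1d})-(u,\partial_tu)(\cdot,T),\qquad J(z_0,z_1)=(z_0,-z_1).
\]
The following construction is Phung's \cite{Ph}, and has its origin in
Russell's principle \cite{Ru}. Let $w^{(0)}$ solve (\ref{damp}) with data
$Jy$, let $w^{(j+1)}$ solve (\ref{damp}) with data
$(-w^{(j)},\partial_tw^{(j)})(\cdot,T)$, and set
\[
f_N(\cdot,t)=-1_\omega\sum_{\ell=0}^N
\left[(\partial_tw^{(2\ell+1)})(\cdot,t)
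+(\partial_tw^{(2\ell)})(\cdot,T-t)\right].
\]
The main result of \cite{Ph}, Theorem 2.2 there, is the bound
$\mathcal R(f_N)^2\le CM[\ln(1+2N)]^{-2\beta}$. It is proved for $\beta<1$,
open $\omega$, convex or $C^2$ domains and large $T$, under the hypothesis
\[
M=\sup_{j\ge0}\|(w^{(j)},\partial_tw^{(j)})(\cdot,0)\|^2_{H^2\times H^1_0}
<\infty .
\]
We avoid this hypothesis by showing that $f_N$ is, up to a constant, as good
as any other control.

\head{Theorem 2.1}{\itshape For every measurable $\omega\subset\Omega$, every
$T>0$, all data in $\HH^1$ and all $N\ge1$,}
\[
\mathcal J_N(f_N)\le5(1+T)^2\min_f\mathcal J_N(f).
\]

Together with Theorem 1.1, this gives the main result of the paper.

\head{Theorem 2.2}{\itshape Let $\omega\subset\Omega$ have positive measure
and let $T>2L$. Let $\beta$ be the exponent of Theorem 1.1, so that
$\beta=1$ under \textup{(H)}. Then $\mathcal R(f_N)\to0$ for all data in
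$\HH^1$. Moreover, for each $s>0$ there is $C>0$ such that, whenever
$y\in\HH^{1+s}$ and $N\ge1$,}
\begin{equation}\label{rate}
\mathcal R(f_N)^2+\frac{\|f_N\|^2}{N+1}
\le\frac{C}{[\ln(1+2N)]^{2\beta s}}\,\|y\|_{1+s}^2 .
\end{equation}

\head{Remark}For $s=1$, the supremum $M$ is replaced by its term $j=0$,
which is controlled by the data. Under (H), an accuracy $\varepsilon$ is
reached at a cost $\|f_N\|\le Ce^{C\|y\|_2/\varepsilon}\|y\|_1$.

\subsection{Proofs}

For a bounded operator $\Phi$ between Hilbert spaces and $\alpha>0$, we use
the elementary identities
\begin{equation}\label{tik}
\min_g\left\{\|\Phi g-y\|^2+\frac{\|g\|^2}{\alpha}\right\}
=\left((I+\alpha\Phi\Phi^*)^{-1}y,y\right)
=\sup_{z\ne0}\frac{|(y,z)|^2}{\|z\|^2+\alpha\|\Phi^*z\|^2}.
\end{equation}

\step{Proof of Theorem 2.1}We identify the construction with Landweber's
iteration \cite{La} for the damped equation. The self-adjoint structure of
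such forward and backward iterations was used for observers by Haine
\cite{Ha}. Put
\[
\Phi g=\int_0^TU(T-t)(0,1_\omega g(t))\,dt,\qquad P=U(T)U(T)^*,\qquad
\nu=N+1 .
\]
Comparing generators gives $U(t)^*=JU(t)J$. Hence
$\Phi^*z(t)=-1_\omega(\partial_tw)(T-t)$, where $w$ solves (\ref{damp}) with
data $Jz$. By (\ref{energy}), $I-P=2\Phi\Phi^*$, and $0\le P\le I$. The data
of $w^{(2\ell)}$ are $(JU(T))^{2\ell}Jy=JP^\ell y$.

As in \cite{Ph}, the function
$V(t)=\sum_{\ell=0}^N[w^{(2\ell+1)}(t)+w^{(2\ell)}(T-t)]$ starts from rest
and solves $\partial_t^2V-\Delta V=f_N$. It therefore solves the damped
equation with source
\[
g_N=f_N+1_\omega\partial_tV
=-2\cdot1_\omega\sum_{\ell=0}^N(\partial_tw^{(2\ell)})(T-t)
=2\Phi^*\sum_{\ell=0}^NP^\ell y .
\]
Thus $(V,\partial_tV)(T)=\Phi g_N=y-P^\nu y$, and
$\mathcal R(f_N)=\|P^\nu y\|_1$. The final energy of $V$ is non-negative and
equals $\operatorname{Re}(f_N,g_N-f_N)$, so $\|f_N\|\le\|g_N\|$.

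For $0<x\le1$ we have $(1-x)^{2\nu}\le(1+\nu x)^{-1}$ and
$1-(1-x)^\nu\le\min(1,\nu x)$. Consequently
\[
(1-x)^{2\nu}+\frac{2(1-(1-x)^\nu)^2}{\nu x}\le\frac5{1+\nu x}.
\]
The spectral theorem for $I-P$ and (\ref{tik}) now give
\[
\mathcal J_N(f_N)\le5\left((I+2\nu\Phi\Phi^*)^{-1}y,y\right)_1
=5\min_g\left\{\|\Phi g-y\|_1^2+\frac{\|g\|^2}{2\nu}\right\}.
\]
Finally, let $f$ be any control and let $V_f$ be the undamped wave it
generates from rest. Then $g=f+1_\omega\partial_tV_f$ satisfies
$\|\Phi g-y\|_1=\mathcal R(f)$. Since
$\|\partial_tV_f(t)\|_{L^2}\le\int_0^t\|f(t')\|_{L^2}dt'$, we also have
$\|g\|\le(1+T)\|f\|$. The theorem follows.

\step{Proof of Theorem 2.2}Let $\Psi f=(V_f,\partial_tV_f)(T)$. Then
$\Psi^*z$ is the restriction to $\omega\times(0,T)$ of the time derivative
of the free solution whose state at time $T$ is $z$. We apply (\ref{low}) to
this derivative. For $\lambda\ge1$,
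\begin{align*}
|(y,z)_1|&\le\|y\|_1\|E_\lambda z\|_1+\lambda^{-s}\|y\|_{1+s}\|z\|_1\\
&\le C\|y\|_{1+s}\left(e^{C_0\lambda^{1/\beta}}\|\Psi^*z\|
+\lambda^{-s}\|z\|_1\right).
\end{align*}
By (\ref{tik}) for $\Psi$,
\[
\min_f\mathcal J_N(f)\le C\|y\|_{1+s}^2
\left(\frac{e^{2C_0\lambda^{1/\beta}}}{N+1}+\lambda^{-2s}\right).
\]
For large $N$, choose $\lambda$ with $4C_0\lambda^{1/\beta}=\ln(N+1)$. For
the other $N$, use $\mathcal J_N(0)=\|y\|_1^2$. Theorem 2.1 then gives
(\ref{rate}). Convergence for every $y\in\HH^1$ follows by density, because
$\mathcal R(f_N)=\|P^{N+1}y\|_1$ and $\|P\|\le1$.

\subsection{Examples}

\paragraph{Example 1: short time.} If $T<2L$, some ball in $\Omega$ lies at
inner distance greater than $T/2$ from $\omega^*$. Take a non-zero free
solution whose state at time $T/2$ is smooth and supported in this ball. By
finite speed of propagation it vanishes almost everywhere in
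$\omega\times(0,T)$, so (\ref{obs}) fails. Its state $y$ at time $T$
satisfies $\Psi^*y=0$, so $\mathcal R(f)\ge\|y\|_1$ for every control $f$.

\paragraph{Example 2: the disc.} Let $\Omega=B(0,1)\subset\R^2$ and
$\omega=B(0,1/2)$, and fix any $T>0$. The classical whispering gallery modes
are normalized eigenfunctions $\varphi_k$, of frequency asymptotic to $k$,
with $\|\varphi_k\|_{L^2(\omega)}\le Ce^{-ck}$. They contradict (\ref{obs})
for $\beta>1$. For $y=(0,\varphi_k)$, every control satisfies
\[
\mathcal R(f)\ge1-\|\Psi^*y\|\,\|f\|\ge1-Ce^{-ck}\|f\| .
\]
Since $\|f_N\|\le C\sqrt{N+1}$, a suitable $k$ of order $\ln(1+2N)$ gives
$\mathcal R(f_N)\ge\frac12\ge c[\ln(1+2N)]^{-s}\|y\|_{1+s}$. So the rate in
(\ref{rate}) with $\beta=1$ is exact here.

\paragraph{Example 3: the square.} The simulations in \cite{Ph} use
$\Omega=(0,1)^2$, $\omega=(0,1/5)\times(0,1)$ and $T=4$. Here $L=4/5$, and
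Theorem 2.2 applies with $\beta=1$ for every $T>8/5$.

\section{Conclusion}

In a Lipschitz domain, the time reversal control converges from any set of
positive measure as soon as $T>2L$, and no bound on the iterates has to be
assumed. Under (H), the rate obtained cannot be improved in general. We do
not claim that our exponent is optimal for the other Lipschitz domains. At
$T=2L$ we have proved only the observation estimate, for smooth convex
pairs. The proofs use the rotation invariance of the Euclidean Laplacian, so
they do not cover the variable coefficients allowed in \cite{LL}.

\section{Appendix}

As in \cite{BKL,LL}, which follow a strategy of Tataru, we propagate
information on low time frequencies with exponentially small errors. The
mechanism is different. Along a chain of balls, we write $u$ as an
exponentially small term plus a high frequency solution \emph{defined on all
of $\R^n$}. Only the small term is amplified when we pass to the next ball.
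The passage uses the classical sideways estimate for the one-dimensional
wave equation, and consumes exactly the travel time between the centres.

\subsection{Waves in polar coordinates}

A \emph{wave} on an open set $O\subset\R^n$ will mean a finite sum
$z=\sum_\tau e^{i\tau t}z_\tau(x)$, with $\tau\in\R$ and
$(\Delta+\tau^2)z_\tau=0$ in $O$. The frequencies $\tau$ that occur form its
\emph{spectrum}. A wave on $\R^n$ is called \emph{entire}. By density, it is
enough to prove Theorems 1.1 and 1.2 for solutions with finitely many modes.
From now on all solutions of (\ref{wave}) are of this kind, so they are
waves on $\Omega$.

Put $\psi(t)=(1+t^2)^{-1}$, so that $|\psi'|\le\psi$, and define
\[
\|g\|_*^2=\int_\R|g|^2\psi\,dt,\qquad
\tn{z}_O^2=\int_O\|z(x,\cdot)\|_*^2\,dx .
\]
Solutions of (\ref{wave}) satisfy $\tn{u}_\Omega\le2\|u\|_0$. For a bounded
Lipschitz function $\varphi$ and $D_t=-i\partial_t$,
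\begin{equation}\label{mult}
\|\varphi(D_t)g\|_*\le(\|\varphi\|_\infty+\|\varphi'\|_\infty)\|g\|_* .
\end{equation}
By Fourier transform and duality, this is just the bound for multiplication
by $\varphi$ on $H^1(\R)$. It has two consequences:
\begin{align}
\|g''\|_*&\le(\mu+1)^2\|g\|_*
&&\text{if the spectrum of $g$ lies in }|\tau|\le\mu,\label{bern}\\
\|g\|_*&\le2\mu^{-1}\|g'\|_*
&&\text{if it lies in }|\tau|\ge\mu\ge1.\label{bohr}
\end{align}
We shall work in the truncated double cones
\[
\CC(x,\rho,S)=\{(y,t):\ |y-x|<\rho,\ |t|+|y-x|<S\}.
\]

A wave $z$ on a ball centred at $x$ is the sum of its components $z_\ell$ of
\emph{degree} $\ell$ in spherical harmonics about $x$, and these are waves.
Let $Y$, of degree $\ell$, belong to an orthonormal basis of spherical
harmonics. The coefficient
$w(r,t)=r^{(n-1)/2}\int_{|\xi|=1}z(x+r\xi,t)\overline{Y(\xi)}\,d\xi$
satisfies
\begin{equation}\label{radial}
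w_{rr}-w_{tt}=\frac{q}{r^2}\,w,\qquad
q=\left(\ell+\tfrac{n-1}2\right)\left(\ell+\tfrac{n-3}2\right),\qquad
|q|\le(\ell+n)^2 .
\end{equation}
At each frequency this is an ordinary differential equation in $r$. Hence
each $z_\ell$ extends to an entire wave. When $n=1$, only the degrees $0$
and $1$ occur.

\head{Lemma A}{\itshape
\textup{(i)} Let $0<\rho<R$, and let $z$ be a wave on $B(x,R)$ containing
only degrees at most $\ell$. Then, for all $S>0$ and with $C=C(n,R/\rho)$,
\[
\|z\|_{L^2(\CC(x,R,S))}\le Ce^{C\ell}\|z\|_{L^2(\CC(x,\rho,S))}.
\]
\textup{(ii)} Let $\rho\le1$, and let $z$ be a wave on $B(x,2\rho)$ of degree
$\ell\ge n+8$, with spectrum in $|\tau|\le\ell/(8\rho)$. Then
\[
\tn{z}_{B(x,\rho)}\le2e^{-\ell/6}\,\tn{z}_{B(x,2\rho)}.
\]
\textup{(iii)} Let $\rho\le1$, and let $z$ be an entire wave of degree $\ell$
about $x$, with spectrum in $|\tau|\ge\max(1,(\ell+n)/(32\rho))$. Then, for
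all $D>0$ and with $C=C(n,D)$,}
\[
\tn{z}_{B(x,D)}\le C\rho^{-3/2}\,\tn{z}_{B(x,200\rho)}.
\]

\head{Lemma B}{\itshape Let $\rho\le1$ and $k\ge n+1$. Let $z$ be a wave on
$B=B(x,200\rho)$ with spectrum in $|\tau|\ge k/\rho$. There is an entire
wave $Z$, with spectrum in the same set, such that for all $D>0$}
\[
\tn{z-Z}_{B(x,\rho)}\le6e^{-k}\tn{z}_B,\qquad
\tn{Z}_{B(x,D)}\le C(n,D)\,\rho^{-3/2}\tn{z}_B .
\]

\subsubsection{Proof of Lemma A}

By orthogonality, it suffices to consider one coefficient $w$.

(i) By scaling, let $\rho=1$. Take a smooth $\zeta(r)$ equal to $0$ for
$r\le1/2$ and to $1$ for $r\ge1$. Then
\[
(\partial_r^2-\partial_t^2)(\zeta w)
=qr^{-2}\zeta w-\zeta''w+2\partial_r(\zeta'w).
\]
D'Alembert's formula, with $r$ as the evolution variable, gives
\begin{align*}
(\zeta w)(r,t)={}&\frac12\int_{1/2}^r\int_{|t'-t|<r-s}
(qs^{-2}\zeta w-\zeta''w)(s,t')\,dt'\,ds\\
&+\sum_\pm\int_{1/2}^r(\zeta'w)(s,t\pm(r-s))\,ds .
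\end{align*}
Let $h(r)=\|(\zeta w)(r,\cdot)\|_{L^2(|t|<S-r)}$, and let $h_0$ be the $L^2$
norm of $w$ on $\{r<1,\ |t|<S-r\}$. For $r\le R$, Minkowski's inequality
yields
\[
h(r)\le Ch_0+4(\ell+n)^2\int_{1/2}^r(r-s)h(s)\,ds .
\]
Hence $h(r)\le Ch_0\cosh(2(\ell+n)r)$, which proves (i).

(ii) Let $H(r)=\|w(r,\cdot)\|_*^2$. We have $q\ge\ell^2/2$, and (\ref{bern})
gives $\|w_{tt}\|_*\le\ell^2(4\rho)^{-2}\|w\|_*$. For $0<r<2\rho$, it follows
that
\[
H''\ge2qr^{-2}H-2\|w_{tt}\|_*\|w\|_*\ge\frac{\ell^2}{8\rho^2}H .
\]
Since $H(0)=H'(0)=0$, we get $H'\ge0$. Therefore
$H(r+\rho)\ge\cosh(\ell/\sqrt8)H(r)\ge\frac12e^{\ell/3}H(r)$ for $0<r<\rho$.
Integration in $r$ proves (ii).

(iii) Let $W$ be the primitive of $w$ in $t$ that has the same spectrum. It
also solves (\ref{radial}). By (\ref{bohr}), $\|W\|_*\le64\rho\|w\|_*$, and
$|q|r^{-2}\|W\|_*^2\le\frac12\|w\|_*^2$ for $r\ge100\rho$. For such $r$,
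\[
\mathcal E(r):=\|W_r\|_*^2+\|w\|_*^2-qr^{-2}\|W\|_*^2
\ge\|W_r\|_*^2+\tfrac12\|w\|_*^2 ,
\]
and
\[
\mathcal E'=-2\operatorname{Re}\int_\R\psi'\,w\overline{W_r}\,dt
+2qr^{-3}\|W\|_*^2\le\left(2+\frac2r\right)\mathcal E .
\]
Multiply the equation for $W$ by $\zeta(r)^2\psi\overline W$, where $\zeta$
is a cutoff supported in $(100\rho,200\rho)$ and equal to $1$ on
$[130\rho,170\rho]$. Integration by parts and the bounds on $W$ give
\[
\int_{130\rho}^{170\rho}\|W_r\|_*^2\,dr
\le C\int_0^{200\rho}\|w\|_*^2\,dr .
\]
So $\mathcal E(r_1)\le C\rho^{-1}\int_0^{200\rho}\|w\|_*^2dr$ for some
$r_1\in[130\rho,170\rho]$. For $r\ge r_1$ we have
$\|w(r,\cdot)\|_*^2\le2e^{2r}(r/r_1)^2\mathcal E(r_1)$, which proves (iii).

\subsubsection{Proof of Lemma B}

Fix, for the rest of the paper, an even function $\chi\in C_0^\infty(-2,2)$
with $0\le\chi\le1$, $\chi=1$ on $[-1,1]$ and $|\chi'|\le2$. Set
\[
Z=\sum_{\ell\le8k}z_\ell
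+\sum_{\ell>8k}\bigl(1-\chi(16\rho D_t/\ell)\bigr)z_\ell .
\]
The sum is finite because the spectrum of $z$ is bounded, so $Z$ extends to
an entire wave. By (\ref{mult}), the multipliers have norm at most $3$. The
term of degree $\ell$ has spectrum in $|\tau|\ge\max(k,\ell/16)/\rho$, so
Lemma A(iii) applies to it. Lemma A(ii) applies to each term of
$z-Z=\sum_{\ell>8k}\chi(16\rho D_t/\ell)z_\ell$. Both estimates follow by
orthogonality.

\subsection{Propagation along a chain of balls}

For an integer $\nu\ge1$, let $\Pi_{x,\nu}$ be the operator that multiplies
the component of degree $\ell$ about $x$ by $\chi(\ell/\nu)$. Both
$\Pi_{x,\nu}$ and $1-\Pi_{x,\nu}$ are self-adjoint contractions on $L^2$ of
each sphere centred at $x$. They map waves to waves, without enlarging the
spectrum.

In the next two statements, $u$ solves (\ref{wave}) with $\|u\|_0\le1$, and
$k\ge k_0$ is an integer. The threshold $k_0$ depends only on $n$ and on an
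upper bound for $S$.

\head{Lemma C}{\itshape There is an integer $A=A(n)\ge2$ with the following
property. Let $\rho\le1/8$, $B(x,2000\rho)\subset\Omega$ and $|x'-x|\le\rho$.
Put $\Pi=\Pi_{x,32k}$. Let $Z$ be given by Lemma B for $z=u-E_{k/\rho}u$,
with $(x',8\rho,8k)$ in place of $(x,\rho,k)$. If $V$ is an entire wave and
$V'=\Pi V+(1-\Pi)Z$, then}
\[
\|u-V\|_{L^2(\CC(x,\rho,S))}\le e^{-Ak}\quad\Longrightarrow\quad
\|u-V'\|_{L^2(\CC(x,4\rho,S))}\le e^{-k}.
\]

\step{Proof}We estimate in $L^2(\CC(x,4\rho,S))$ the three terms of
\[
u-V'=\Pi(u-V)+(1-\Pi)E_{k/\rho}u+(1-\Pi)(z-Z).
\]
The first contains only degrees at most $64k$. By Lemma A(i), it is at most
$C_ne^{(C_n-A)k}$. The second contains only degrees $\ell>32k$, and its
spectrum lies in $|\tau|\le k/\rho<\ell/(32\rho)$. By Lemma A(ii) with radius
$4\rho$, it is at most $Ce^{-5k}$. The third is at most $Ce^{-8k}$ by Lemma
B, since $B(x,4\rho)\subset B(x',8\rho)$. It remains to take $A\ge C_n+2$ and
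$k_0$ large.

\bigskip

A \emph{chain} is a sequence of balls $B(x_j,\rho_j)$, $0\le j\le m$, such
that
\[
\rho_j\le1/8,\qquad B(x_j,2000\rho_j)\subset\Omega,\qquad
B(x_{j+1},\rho_{j+1})\subset B(x_j,4\rho_j).
\]
Its \emph{length} is $l=\sum_{j<m}|x_{j+1}-x_j|$. For $j<m$, choose $x_j'$
with $|x_j'-x_j|\le\rho_j$; unless otherwise stated, $x_j'=x_j$. Let $\Pi_j$
and $Z_j$ be the objects of Lemma C for $x_j,x_j',\rho_j$ and the integer
$k_j=A^{m-1-j}k$. Put
\begin{equation}\label{V}
V=\sum_{j=0}^{m-1}\Pi_{m-1}\cdots\Pi_{j+1}(1-\Pi_j)Z_j .
\end{equation}

\head{Theorem D}{\itshape Suppose that $l<S$ and
$\|u\|_{L^2(\CC(x_0,\rho_0,S))}\le e^{-A^mk}$. Then $V$ is an entire wave
with spectrum in $|\tau|\ge k/\max_j\rho_j$, and
\[
\|u-V\|_{L^2(\CC(x_m,\rho_m,S-l))}\le e^{-k},\qquad
\tn{V}_{B(x_m,1)}\le C\sum_{j<m}\rho_j^{-3/2}.
\]
Here $C$ depends only on $n$ and on an upper bound for $S$.}

\step{Proof}For every $S'$,
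\[
\CC(x_{j+1},\rho_{j+1},S'-|x_{j+1}-x_j|)\subset\CC(x_j,4\rho_j,S').
\]
We may therefore iterate Lemma C, with $V_0=0$ and
$V_{j+1}=\Pi_jV_j+(1-\Pi_j)Z_j$. Since $V_m=V$, this gives the first
estimate and the statement on the spectrum. For the second estimate, use the
contraction property on increasing balls centred at $x_{m-1},\dots,x_j$. It
bounds the $j$-th term of (\ref{V}) by $\tn{Z_j}_{B(x_j,1+l)}$, to which
Lemma B applies.

\subsection{Quantitative unique continuation for sums of eigenfunctions}

We need three known inequalities. For complex functions we apply them to the
real and imaginary parts.

\begin{description}
\item[(a)] (\cite{Ve}; \cite[Theorem 4]{AEWZ}.) Suppose that
$|\partial^\alpha f|\le M_0|\alpha|!\,(cr)^{-|\alpha|}$ on
$B_{2r}\subset\R^n$ for all $\alpha$. If $G\subset B_r$ and $|G|=|B_r|/2$,
then
\[
\|f\|_{L^\infty(B_r)}\le
C\Big(\frac1{|G|}\int_G|f|\Big)^{\theta}M_0^{1-\theta},
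\]
where $C$ and $\theta\in(0,1)$ depend only on $n$ and $c$.

\item[(b)] (\cite{KN}; \cite[Lemma 3]{AEWZ}; see also \cite[Lemma C]{Ph}.)
Let $O$ be a Lipschitz domain such that $B_{r_3}\cap O$ is star-shaped with
respect to the centre of the ball. Let $F$ be harmonic in $B_{r_3}\cap O$ and
vanish on $B_{r_3}\cap\partial O$. For $r_1<r_2<r_3$ and
$\theta=\ln(r_3/r_2)/\ln(r_3/r_1)$,
\[
\|F\|_{L^2(B_{r_2}\cap O)}\le
\|F\|_{L^2(B_{r_1}\cap O)}^\theta\|F\|_{L^2(B_{r_3}\cap O)}^{1-\theta}.
\]

\item[(c)] (\cite[Lemma 4]{AEWZ}.) Let $F(x,s)$ be harmonic in the half ball
$B_{8r}^+\subset\{s>0\}\subset\R^{n+1}$ and vanish for $s=0$. Then, with
$\theta=\theta(n)\in(0,1)$,
\[
\|F\|_{L^2(B_r^+)}\le C(n,r)\,
\|\partial_sF(\cdot,0)\|_{L^2(|x|<6r)}^\theta\|F\|_{L^2(B_{8r}^+)}^{1-\theta}.
\]
\end{description}

Write $d(x)=\dist(x,\partial\Omega)$ and
$\Omega_\delta=\{x\in\Omega:d(x)\ge\delta\}$. Since $\Omega$ is Lipschitz,
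Hardy's inequality $\|f/d\|_{L^2}\le C\|\nabla f\|_{L^2}$ holds on
$H^1_0(\Omega)$.

\head{Theorem E}{\itshape The following estimates hold for all $\mu\ge1$ and
all $f=\sum_{\tau_j\le\mu}a_je_j$, with constants independent of $\mu$
and $f$.

\textup{(i)} If $B(x_0,4\rho)\subset\Omega$ and $\omega$ fills at least half
of $B(x_0,\rho)$, then, with $\theta=\theta(n)\in(0,1)$,
\[
\|f\|_{L^2(B(x_0,\rho))}\le C(n,\rho)\,e^{4\rho\mu}
\|f\|_{L^2(\omega)}^\theta\|f\|_{L^2(\Omega)}^{1-\theta}.
\]

\textup{(ii)} $\|f\|_{L^2(\Omega)}\le2\|f\|_{L^2(\Omega_{c/\mu})}$ for some
$c=c(\Omega)\in(0,1)$.

\textup{(iii)} Under \textup{(H)}, for each $\sigma>0$ there are
$\delta\in(0,1)$ and $C>0$ such that
$\|f\|_{L^2(\Omega)}\le Ce^{\sigma\mu}\|f\|_{L^2(\Omega_\delta)}$.}

\step{Proof}(i) We argue as in \cite[Theorem 5]{AEWZ}. The function
$\sum a_je^{\tau_js}e_j(x)$ is harmonic in
$B(x_0,4\rho)\times(-4\rho,4\rho)$. Interior estimates give the hypothesis
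of (a), with $r=\rho$, $c=c(n)$ and
$M_0=C(n,\rho)e^{4\rho\mu}\|f\|_{L^2(\Omega)}$.

(ii) By Hardy's inequality,
$\|f\|_{L^2(\Omega\setminus\Omega_\delta)}\le C\delta\mu\|f\|_{L^2(\Omega)}$.

(iii) Let $r_*\in(0,1)$. The property in (H) also holds at interior points
$p$, with $x=p$. So $\overline\Omega$ is covered by finitely many balls
$B(x_i,(1-a)r_i)$, with $r_i\le r_*$ and $(x_i,r_i)$ as in (H). Put
$\delta=\min_iar_i/2$ and
\[
F(x,s)=\sum a_j\frac{\sinh(\tau_js)}{\tau_j}\,e_j(x).
\]
This function is harmonic in $O=\Omega\times(-1,1)$ and odd in $s$. It
vanishes on the lateral boundary, and $\partial_sF(\cdot,0)=f$. Its $L^2$
norm on $\Omega\times(-r_*,r_*)$ is at most
$Ce^{r_*\mu}\|f\|_{L^2(\Omega)}$.

At the centre $(x_i,0)$, apply (c) with $r=ar_i/16$, and then (b) with radii
$ar_i/16$, $(1-a)r_i$ and $r_i$. This gives
\[
\|F\|_{L^2(B((x_i,0),(1-a)r_i)\cap O)}\le
Ce^{r_*\mu}\|f\|_{L^2(\Omega_\delta)}^{\theta'}
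\|f\|_{L^2(\Omega)}^{1-\theta'},
\]
where $\theta'$ depends on $n$ and $a$, but not on $r_*$. These balls cover
$\Omega\times(-s_0,s_0)$ for some $s_0>0$, and the norm of $F$ on that set is
at least $c\|f\|_{L^2(\Omega)}$. Hence
$\|f\|_{L^2(\Omega)}\le Ce^{r_*\mu/\theta'}\|f\|_{L^2(\Omega_\delta)}$.
Choosing $r_*\le\theta'\sigma$ proves (iii).

\subsection{Application to the wave equation: proof of Theorem 1.1}

Translate time so that the observation interval is $(-S,S)$, with $S=T/2>L$.
Put $\eta=\min(1/4,(S-L)/6)$. Assume that $\|u\|_0=1$, and write
$\varepsilon=\|u\|_{L^2(\omega\times(-S,S))}$. Constants are independent of
$u$ and of the parameters $k$ and $\delta$ below.

\step{Step 1}\emph{Construction of the chains.} Since $\Omega$ is Lipschitz,
there are $c_1,h_1>0$, depending only on $\Omega$, such that each
$y\in\Omega$ admits a unit vector $e$ with
\[
y+se\in\Omega,\qquad d(y+se)\ge c_1(d(y)+s)\qquad(0\le s\le h_1).
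\]
Let $h=\min(h_1,\eta)$. The point $y+he$ belongs to the compact set
$\Omega_{c_1h}$. Cover this set by finitely many small balls, and join the
centre of each to $\omega^*$ by a path in $\Omega$ of length less than
$L+\eta/2$. We obtain a finite set $X\subset\omega^*$ from which every
$y\in\Omega$ is reached by a path of length at most $L+2\eta$. This path
stays in a fixed compact subset of $\Omega$, except for its last segment
$[y+he,y]$.

Let $\theta$ be as in Theorem E(i). Fix $\rho_*\le\theta\eta/24$ so small
that, for all $x_0\in X$, we have $B(x_0,2000\rho_*)\subset\Omega$ and
$\omega$ fills at least half of $B(x_0,\rho_*)$. Put
$\rho(x)=\min(\rho_*,d(x)/2000)$.

On the path from $x_0\in X$ to $y$, place $x_{j+1}$ at arc length
$\rho_j=\rho(x_j)$ after $x_j$, with a possibly shorter last step. Since
$\rho(\cdot)$ has Lipschitz constant $1/2000$, this defines a chain, with at
most $1+2\int ds/\rho$ steps. If $y\in\Omega_\delta$ and $0<\delta<1$, its
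radii are at least $c\delta$, and the number of steps is at most
\[
m=\lceil m_0+b\ln(1/\delta)\rceil,\qquad b=4000/c_1,
\]
where $m_0$ is independent of $y$ and $\delta$.

\step{Step 2}\emph{From $\omega$ to the first ball.} Let $\kappa_k$ be the
$k$-fold convolution of the uniform probability density on
$[-\eta/k,\eta/k]$. It is supported in $[-\eta,\eta]$, and
$\widehat\kappa_k(\tau)=\left(\sin(\eta\tau/k)/(\eta\tau/k)\right)^k$.
Therefore
\begin{equation}\label{kappa}
|\widehat\kappa_k|,\ |\widehat\kappa_k'|\le e^{-k}
\ \text{ for }|\tau|\ge3k/\eta,\qquad
\widehat\kappa_k(\tau)\ge e^{-\tau^2/k}\ \text{ for }|\tau|\le k .
\end{equation}
Let $k$ be a large integer and $k'=\lceil4/\theta\rceil A^mk$. Suppose for
the moment that
\begin{equation}\label{small}
\varepsilon\le e^{-k'}.
\end{equation}
Let $v=\kappa_{k'}*u$, with convolution in time, and let
$I=(-S+\eta,S-\eta)$. Then $v$ solves (\ref{wave}), $\|v\|_0\le1$ and
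$\|v\|_{L^2(\omega\times I)}\le e^{-k'}$. For $\mu'=3k'/\eta$, we also have
$\|v-E_{\mu'}v\|_0\le e^{-k'}$. Apply Theorem E(i) to $E_{\mu'}v(t)$, and
integrate over $I$ using H\"older's inequality. For $x_0\in X$ we get
\[
\|v\|_{L^2(B(x_0,\rho_*)\times I)}\le Ce^{12\rho_*k'/\eta-\theta k'}
\le Ce^{-\theta k'/2}\le e^{-A^mk}.
\]

\step{Step 3}\emph{From the first ball to $\Omega_\delta$.} Let
$y\in\Omega_\delta$. Apply Theorem D to $v$, with $S-\eta$ in place of $S$.
The length $l$ of the chain satisfies $S-\eta-l\ge3\eta$, so the last cone
contains $B(y,\rho(y))\times(-2\eta,2\eta)$. On this cylinder, the $L^2$ norm
of $v-V$ is at most $e^{-k}$.

The spectrum of $V$ lies in $|\tau|\ge k/\rho_*\ge3k/\eta$. When applying
(\ref{mult}) to $V$, we may thus replace $\widehat\kappa_k$ by the constant
$\widehat\kappa_k(3k/\eta)$ on $|\tau|\le3k/\eta$. By (\ref{kappa}),
\[
\tn{\kappa_k*V}_{B(y,1)}\le2e^{-k}\tn{V}_{B(y,1)}\le Cm\delta^{-3/2}e^{-k}.
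\]
Now let $z=\kappa_k*v=\kappa_k*V+\kappa_k*(v-V)$. Covering $\Omega_\delta$ by
at most $C\delta^{-n}$ balls $B(y,\rho(y))$, we obtain
\begin{equation}\label{inner}
\|z\|_{L^2(\Omega_\delta\times(-\eta,\eta))}\le C\delta^{-n-2}e^{-k}.
\end{equation}

\step{Step 4}\emph{From $\Omega_\delta$ to $\Omega$.} Let $\mu=3k/\eta$, so
that $\|z-E_\mu z\|_0\le e^{-k}$. We now choose $\delta$ and $\beta$.

Under (H), take the fixed $\delta$ given by Theorem E(iii) for
$\sigma=\eta/6$. Then $k'\le Ck$, and we set $\beta=1$. Otherwise take
$\delta=c/\mu$, as in Theorem E(ii). Then $k'\le Ck^{1/\beta}$, where
$1/\beta=1+b\ln A$ depends only on $\Omega$.

In both cases, Theorem E for $E_\mu z(t)$ and (\ref{inner}) give, for large
$k$,
\[
\|z\|_0\le C\|z\|_{L^2(\Omega\times(-\eta,\eta))}\le e^{-k/3}.
\]
The first inequality is checked mode by mode, using $\tau_j\ge\tau_1$. By
(\ref{kappa}), $\widehat\kappa_k\widehat\kappa_{k'}\ge e^{-k/8}$ on
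$|\tau|\le k/4$. Hence $\|E_{k/4}u\|_0\le e^{k/8-k/3}\le e^{-k/5}$.

If (\ref{small}) fails, then $\|u\|_0\le e^{k'}\varepsilon$. So, for all
integers $k$ above a threshold independent of $u$,
\[
\|E_{k/4}u\|_0\le e^{Ck^{1/\beta}}\varepsilon+e^{-k/5}.
\]
Taking the smallest such $k$ with $k\ge5\lambda$ proves (\ref{low}).

\subsection{The critical time: proof of Theorem 1.2}

No time is now left for the convolutions used above. Instead we continue the
chains up to balls tangent to $\partial\Omega$. The number of chains needed
grows with the frequency, so the resulting estimates must be localized
before they are added. We begin with two lemmas. The norm of $H^{-1}(O)$ is
dual to $\|\nabla\cdot\|_{L^2}$ on $H^1_0(O)$.

\head{Lemma F}{\itshape Let $0<h\le1$ and $|t|<s\le D$. Let $z$ be a wave on
$B(x,s+h)$, and put $B'=B(x,s-|t|)$. Then}
\[
\|z(t)\|_{L^2(B')}+\|\partial_tz(t)\|_{H^{-1}(B')}
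\le C(n,D)\,h^{-2}\|z\|_{L^2(B(x,s+h)\times(-h,h))}.
\]

\step{Proof}Let $\zeta$ be a cutoff at scale $h$, supported in
$B(x,s+h)\times(-h,h)$. We take it independent of $t$ near $t=0$, and equal
to $1$ on $B(x,s)\times\{0\}$. With $\square=\partial_t^2-\Delta$,
\[
\square(\zeta z)=2\partial_t(z\,\partial_t\zeta)
-2\operatorname{div}(z\nabla\zeta)-z\,\square\zeta .
\]
Use Duhamel's formula in $\R^n$ on $(-h,0)$, and integrate the first term by
parts in time. This bounds the Cauchy data of $\zeta z$ at $t=0$, in
$L^2(\R^n)\times H^{-1}(\R^n)$, by the right-hand side of the lemma. The
free solution in $\R^n$ with these data obeys the same bound for $|t|\le D$.
It coincides with $z$ in the double cone over $B(x,s)$.

\head{Lemma G}{\itshape Let $\nu\ge k\ge1$ and $\Pi=\Pi_{x,\nu}$. Let $B$ be
a ball centred at $x$, of radius at most $D$. Let $\varpi>0$ satisfy
$\varpi(y)\le(1+k|y-y'|)^{n+1}\varpi(y')$ for all $y,y'$. For $\phi$ smooth
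in $B$, in the norm of $L^2(B,\varpi\,dy)$ and with $C=C(n,D)$,}
\[
\|\Pi\phi\|\le C\|\phi\|,\qquad\|\nabla\Pi\phi\|\le C\|\nabla\phi\|,\qquad
\|\phi-\Pi\phi\|\le Ck^{-1}\|\nabla\phi\| .
\]

\step{Proof}Let $x=0$ and $n\ge2$; for $n=1$, $\Pi$ is the identity. On the
unit sphere, the kernel of $\Pi$ depends only on the geodesic distance
$\alpha$. For every $p$, it is bounded by $C_p\nu^{n-1}(1+\nu\alpha)^{-p}$;
see \cite{NPW} and \cite[Section 2.6]{DX}. Thus
\[
\Pi\phi(r\xi)=\int_0^\pi\Gamma(\alpha)
\int\phi\bigl(r(\xi\cos\alpha+\xi'\sin\alpha)\bigr)\,d\xi'\,d\alpha ,
\]
where $d\xi'$ is the uniform probability on the unit vectors orthogonal to
$\xi$, $\int_0^\pi\Gamma=1$, and
$|\Gamma(\alpha)|\le C_p\nu(1+\nu\alpha)^{-p}$.

The geodesic flow preserves the measure $d\xi\,d\xi'$. In time $\alpha$ it
changes $\varpi$ by a factor of at most $(1+kD\alpha)^{n+1}$. Minkowski's
inequality now gives the first estimate, on each sphere. The third follows
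in the same way, after writing the increment of $\phi$ as the integral of
its derivative along an arc of length at most $D\alpha$. For the second,
note that $\Pi$ commutes with $\partial_r$ and with the fields
$X_{ij}=y_i\partial_j-y_j\partial_i$, and that
$|\nabla\phi|^2=|\partial_r\phi|^2+r^{-2}\sum_{i<j}|X_{ij}\phi|^2$.

\bigskip

We turn to Theorem 1.2. Translate time so that the observation interval is
$(-L,L)$. Assume that $\|u\|_0=1$, and put
$\varepsilon=\|u\|_{L^2(\omega\times(-L,L))}$. Let $k$ be a large integer.
From now on, constants depend only on $\Omega$ and $\omega$.

\step{Step 1}\emph{Geometry.} Choose $R\le1$ so that $\Omega$ and $\omega$
both satisfy the interior ball condition with radius $R$. The sets
\[
K=\{x:B(x,R)\subset\Omega\},\qquad K_0=\{x:B(x,R)\subset\omega\}
\]
are compact and convex, $K_0\subset K$, and $\omega=K_0+B(0,R)$. Every ball
of radius at most $R$ contained in $\Omega$ lies in $B(x,R)$ for some
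$x\in K$.

Let $x\in K$, and let $x_0$ be its nearest point in $K_0$. If $x\ne x_0$, the
point $x+R(x-x_0)/|x-x_0|$ belongs to $\overline\Omega$, and by convexity its
distance to $\omega$ is $|x-x_0|$. Hence $|x-x_0|\le L$.

Put $\rho=R/2000$ and $m=\lceil L/\rho\rceil$. Dividing the segment
$[x_0,x]\subset K$ into $m$ equal parts gives a chain of balls of radius
$\rho$, of length at most $L$. We choose the points $x_j'$ in a fixed finite
$\rho$-net of $K$.

\step{Step 2}\emph{Decomposition of $u$ in $B(x,R)$.} Apply Lemma F at the
centre $x_0$ and around the times $\pm(L-h)$, with $h=1/(2k)$ and $s=R-h$. It
gives
\[
\|u\|_{L^2(\CC(x_0,\rho,L+R-1/k))}\le Ck^2\varepsilon .
\]
Let $A'$ be a large fixed integer, and suppose that
\begin{equation}\label{small2}
\varepsilon\le e^{-2A^mA'k}.
\end{equation}
By Theorem D, with $A'k$ in place of $k$, the wave $V$ in (\ref{V})
satisfies $\|u-V\|_{L^2(\CC(x,\rho,R-1/k))}\le e^{-A'k}$. Let $\Pi=\Pi_{x,k}$
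and $\widetilde u=\Pi(u-V)$. If $A'$ is large enough, Lemma A(i) yields
\begin{equation}\label{dec}
u=(1-\Pi)u+\Pi V+\widetilde u\ \text{ in }B(x,R),\qquad
\|\widetilde u\|_{L^2(\CC(x,R,R-1/k))}\le e^{-k}.
\end{equation}

For fixed $u$ and $k$, the wave $Z_j$ depends only on $(j,x_j')$. As $x$
ranges over $K$, these waves therefore form a family $\mathcal Z$ of bounded
cardinality. Fix a ball $B_0$ containing the $(L+R)$-neighbourhood of
$\Omega$. By Lemmas B and F, each $Z\in\mathcal Z$ satisfies
$\partial_tZ(0)=\operatorname{div}G_Z$ in $B_0$ for some vector field $G_Z$,
with
\[
\|Z(0)\|_{L^2(B_0)}+\|G_Z\|_{L^2(B_0)}
\le C\|u-E_ku\|_0\le Ck^{-1}\|u\|_1 .
\]
The function
\[
g=k^{-2}\left(|\nabla u(0)|^2+|\partial_tu(0)|^2\right)1_\Omega
+\sum_{Z\in\mathcal Z}\left(|Z(0)|^2+|G_Z|^2\right)1_{B_0}
\]
does not depend on the chain, and $\int g\le Ck^{-2}\|u\|_1^2$.

\step{Step 3}\emph{Localization.} Take a Whitney covering of $\Omega$, with
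bounded overlap, by balls $Q=B(y_Q,s_Q)$ with $s_Q=\min(d(y_Q),R)/8$. Take a
subordinate partition of unity $(\zeta_Q)$ with $|\nabla\zeta_Q|\le C/s_Q$.
We have $d\le Cs_Q$ on $Q$. For a wave $z$, write
\[
N_Q(z)^2=\|z(0)\|_{L^2(Q)}^2+\|\partial_tz(0)\|_{H^{-1}(Q)}^2 .
\]
Hardy's inequality gives
$\sum_Q\|\nabla(\zeta_Q\phi)\|_{L^2}^2\le C\|\nabla\phi\|_{L^2}^2$ on
$H^1_0(\Omega)$. By duality,
\begin{equation}\label{whit}
\|u\|_0^2\le C\sum_QN_Q(u)^2 .
\end{equation}
By the inequalities of Poincar\'e and Hardy, the balls with $s_Q<1/k$
contribute at most
\[
Ck^{-2}\left(\|u(0)/d\|_{L^2}^2+\|\partial_tu(0)\|_{L^2}^2\right)
\le Ck^{-2}\|u\|_1^2 .
\]

Now let $s_Q\ge1/k$; there are at most $Ck^n$ such balls. Choose $x\in K$
with $B(y_Q,8s_Q)\subset B(x,R)$, and use (\ref{dec}). The cylinder
$B(y_Q,2s_Q)\times(-s_Q,s_Q)$ lies in $\CC(x,R,R-1/k)$. So Lemma F gives
$N_Q(\widetilde u)\le Ck^2e^{-k}$.

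For the other two terms, let $\varpi_Q=(1+k\dist(\cdot,Q))^{-n-1}$. This
weight equals $1$ on $Q$, and Lemma G applies to both $\varpi_Q$ and
$1/\varpi_Q$. With $\varpi_Q$, it gives
$\|(1-\Pi)u(0)\|^2_{L^2(Q)}\le C\int\varpi_Qg$. Next, for
$\phi\in C_0^\infty(Q)$, the functions
$\phi_j=(1-\Pi_j)\Pi_{j+1}\cdots\Pi_{m-1}\Pi\phi$ belong to
$C_0^\infty(B_0)$, and
\begin{gather*}
((1-\Pi)\partial_tu(0),\phi)=(\partial_tu(0),(1-\Pi)\phi),\\
(\Pi V(0),\phi)=\sum_j(Z_j(0),\phi_j),\qquad
(\Pi\partial_tV(0),\phi)=-\sum_j(G_{Z_j},\nabla\phi_j).
\end{gather*}
Since $m$ is fixed, Lemma G bounds the norms of $(1-\Pi)\phi$, $\phi_j$ and
$\nabla\phi_j$ in $L^2(dy/\varpi_Q)$ by $Ck^{-1}\|\nabla\phi\|_{L^2}$,
$C\|\phi\|_{L^2}$ and $C\|\nabla\phi\|_{L^2}$ respectively. By the
Cauchy--Schwarz inequality, we conclude that
\begin{equation}\label{loc}
N_Q(u)^2\le C\int\varpi_Q\,g+Ck^4e^{-2k}.
\end{equation}

\step{Step 4}\emph{Summation.} If $s_Q\ge1/k$, every point of $\overline Q$
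lies in the closure of a ball of radius $1/k$ contained in $Q$. Hence
\[
\varpi_Q(y)\le Ck^n\int_Q(1+k|y-y'|)^{-n-1}\,dy' .
\]
By bounded overlap, $\sum_{s_Q\ge1/k}\varpi_Q\le C$. So, under
(\ref{small2}), the estimates (\ref{whit}) and (\ref{loc}) give
\[
1\le Ck^{-2}\|u\|_1^2+Ck^{n+4}e^{-2k}.
\]
This is false for $k=\lceil C_1(1+\|u\|_1)\rceil$ when $C_1$ is large. For
this $k$, (\ref{small2}) must therefore fail. Since $\|u\|_1\ge\tau_1$, we
obtain $\varepsilon\ge e^{-C\|u\|_1}$, which is the inequality of Theorem
1.2. Applying it to $\partial_tu$ gives (\ref{obs}) with $\beta=1$.

\begin{thebibliography}{AEWZ}

\bibitem[AEWZ]{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang,
Observability inequalities and measurable sets, \emph{J. Eur. Math. Soc.} 16
(2014), 2433--2475. Numbering as in arXiv:1202.4876.

\bibitem[BLR]{BLR} C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient
conditions for the observation, control, and stabilization of waves from the
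boundary, \emph{SIAM J. Control Optim.} 30 (1992), 1024--1065.

\bibitem[BKL]{BKL} R. Bosi, Y. Kurylev and M. Lassas, Stability of the unique
continuation for the wave operator via Tataru inequality and applications,
\emph{J. Differential Equations} 260 (2016), 6451--6492.

\bibitem[BM]{BM} N. Burq and I. Moyano, A remark on the logarithmic decay of
the damped wave and Schr\"odinger equations on a compact Riemannian
manifold, arXiv:2302.04498.

\bibitem[DX]{DX} F. Dai and Y. Xu, \emph{Approximation Theory and Harmonic
Analysis on Spheres and Balls}, Springer, 2013.

\bibitem[FO]{FO} S. Filippas and L. Oksanen, On the blowup of quantitative
unique continuation estimates for waves and applications to stability
estimates, arXiv:2502.13040.

\bibitem[Ha]{Ha} G. Haine, Recovering the observable part of the initial
data of an infinite-dimensional linear system with skew-adjoint generator,
\emph{Math. Control Signals Systems} 26 (2014), 435--462.

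\bibitem[KN]{KN} I. Kukavica and K. Nystr\"om, Unique continuation on the
boundary for Dini domains, \emph{Proc. Amer. Math. Soc.} 126 (1998),
441--446.

\bibitem[La]{La} L. Landweber, An iteration formula for Fredholm integral
equations of the first kind, \emph{Amer. J. Math.} 73 (1951), 615--624.

\bibitem[LL]{LL} C. Laurent and M. L\'eautaud, Quantitative unique
continuation for operators with partially analytic coefficients. Application
to approximate control for waves, \emph{J. Eur. Math. Soc.} 21 (2019),
957--1069.

\bibitem[Le]{Le} G. Lebeau, Contr\^ole analytique I: estimations a priori,
\emph{Duke Math. J.} 68 (1992), 1--30.

\bibitem[NPW]{NPW} F. J. Narcowich, P. Petrushev and J. D. Ward, Localized
tight frames on spheres, \emph{SIAM J. Math. Anal.} 38 (2006), 574--594.

\bibitem[Ph]{Ph} K. D. Phung, Waves, damped wave and observation,
arXiv:0912.2202.

\bibitem[Ro]{Ro} L. Robbiano, Fonction de co\^ut et contr\^ole des solutions
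des \'equations hyperboliques, \emph{Asymptotic Anal.} 10 (1995), 95--115.

\bibitem[Ru]{Ru} D. L. Russell, Controllability and stabilizability theory
for linear partial differential equations: recent progress and open
questions, \emph{SIAM Rev.} 20 (1978), 639--739.

\bibitem[Ta]{Ta} D. Tataru, Unique continuation for solutions to PDE's;
between H\"ormander's theorem and Holmgren's theorem, \emph{Comm. Partial
Differential Equations} 20 (1995), 855--884.

\bibitem[Ve]{Ve} S. Vessella, A continuous dependence result in the analytic
continuation problem, \emph{Forum Math.} 11 (1999), 695--703.

\end{thebibliography}

\end{document}
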